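# STRONG CONVERGENCE AND EXACT MINIMAX RATES OF STOCHASTIC APPROXIMATION IN HILBERT SPACE FROM LIPSCHITZ OBSERVATIONS OBEYING A POINTWISE LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study root finding in a Hilbert space when the observations are Lipschitz and the law of large numbers is known only at each point separately. If the mean update contracts towards the root by a known factor $\rho$, and the averaged observations have bounded Lipschitz constants, a restarted Robbins–Monro algorithm converges almost surely. Suppose further that the space is infinite-dimensional, the root lies in the unit ball, the observed updates are $L$-Lipschitz with $L>1$, and the errors average out at the root mean square rate $n^{-\beta}$, $0<\beta\le1/2$. Then the minimax error has the exact order $n^{-\beta h}$, where $h=\log(1/\rho)/\log(L/\rho)$. For $\beta=1/2$ this holds even for pairwise independent observations. For a self-adjoint linear regression with spectrum in $[\lambda,\Lambda]$ and $L$-Lipschitz observations, $0<\lambda<\Lambda<L$, the same order holds with $h$ a harmonic measure of the slit disc $\{|z|<L\}\setminus[\lambda,\Lambda]$.

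## 1. Introduction

Fritz [9] and Györfi [10] showed that linear stochastic approximation does not need independence. Its consistency can be deduced from the strong law of large numbers, taken in the operator norm; see also Walk and Zsidó [20]. The nonlinear results of Ljung [16] and Kushner and Clark [13] assume that the iterates are bounded. Watanabe [21] removed this assumption in Hilbert space. In its place he used an a priori growth bound on the iterates and a law of large numbers with a matching rate, uniform in the argument and valid also in the Lipschitz norm.

In finite dimension, Liu, Chen and Zhang [15] have since derived the stability theorem of Borkar and Meyn [5] from a law of large numbers, by a compactness argument. Other recent results use independence [12, 17], convergence of the weighted error series [12], drift conditions for a Markov chain [4], or the conditional bias of the errors given the past [8].

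In infinite dimension the ergodic theorem, or a bound on covariances, gives the law of large numbers only at each point separately. We ask what can be achieved with this alone. Let $Y_n(x)$ be the observations, $M(x)$ the regression function and $\theta$ its root.

* **Strong consistency is possible (Theorem A).** Let $x-M(x)$ contract towards $\theta$ by a known factor $\rho$, and let the averages of the $Y_n$ have bounded Lipschitz constants. Then a restarted Robbins–Monro algorithm converges almost surely under the pointwise strong law. No growth bound, rate, uniformity or mixing is assumed. Unlike [21], we modify the algorithm and need $M$ to be Lipschitz.

* **The rate of the law of large numbers cannot be kept (Theorem B).** Let the space be infinite-dimensional and $\|\theta\|\le1$. Let $x-Y_n(x)$ be $L$-Lipschitz with $L>1$, and let the errors average out at the rate $n^{-\beta}$, $0<\beta\le1/2$. Then the algorithm has error of order $n^{-\beta h_1}$, where $h_1=\log(1/\rho)/\log(L/\rho)$. No estimator does better in the worst case, even if it sees the whole functions $Y_1,\dots,Y_n$. For $\beta=1/2$ the lower bound holds for pairwise independent, identically distributed observations, the setting of Etemadi's strong law [7]. With $\rho=0.9$ and $L=2$, weakening independence to pairwise independence changes the classical rate $n^{-1/2}$ to about $n^{-0.066}$.

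* **The loss occurs already in the linear problem (Theorem C).** Keep the conditions on the space, on $\theta$ and on the rate. Let $M(x)=A(x-\theta)$ with $A$ self-adjoint and with spectrum in $[\lambda,\Lambda]$, and let $Y_n$ be $L$-Lipschitz, $0<\lambda<\Lambda<L$. Then the minimax error has the exact order $n^{-\beta h_2}$, where $h_2$ is the harmonic measure at $0$ of the circle in $\{|z|<L\}\setminus[\lambda,\Lambda]$. The lower bound holds for affine observations, and also for gradients of smooth losses.

To our knowledge these results are new. Several of the tools are borrowed. Restarts were used by Chen and Zhu [6], and stopping by a comparison of successive estimates is in the spirit of Lepskii [14]. The pairwise independent variables are those of Joffe [11]. Chains of coordinates that must be found one after another are standard in oracle lower bounds [18]. Lemma 4 is a form of Zolotarev's classical construction [1]. Harmonic measure is well known as the stability exponent of analytic continuation [19].

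## 2. The Restarted Robbins–Monro Algorithm

Let $H$ be a real separable Hilbert space and let $M:H\to H$ satisfy $M(\theta)=0$. The observations $Y_1,Y_2,\dots$ are random continuous maps from $H$ into $H$, and $Z_n=Y_n-M$ are their errors. For a finite set $I$ of indices, $\bar Y_I$ and $\bar Z_I$ denote the arithmetic means over $I$.

Fix $0<\rho<1$. The algorithm consists of runs indexed by $N=4,8,16,\dots$, and run $N$ uses $Y_{N+1},\dots,Y_{2N}$. Put $J_N=\lfloor\sqrt N/2\rfloor$ and
$$
I_j=\Big\{i:\ 2N-\frac N{j+1}<i\le2N-\frac N{j+2}\Big\},\qquad 0\le j<J_N .
$$
These sets are disjoint, and
$$
|I_j|\ge\frac N{2(j+1)(j+2)}. \tag{2.1}
$$

*Algorithm (run $N$):*
$$
x_0=0,\qquad x_{j+1}=x_j-\bar Y_{I_j}(x_j),\qquad 0\le j<J_N. \tag{2.2}
$$
Let $\Delta=2(1+\|x_1\|)/(1-\rho)$. Let $\nu$ be the least $j<J_N$ such that
$$
\|x_{j+1}-x_j\|>\Delta\rho^j, \tag{2.3}
$$
and let $\nu=J_N$ if there is none. The output of the run is $x_\nu$.

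The estimate $X_n$ is the output of run $N$ for $2N\le n<4N$, and $X_n=0$ for $n<8$. Each observation is evaluated at one point at most, and only a fixed number of vectors is stored.

## 3. Preliminaries

Lemma 1 concerns the algorithm. Lemmas 2 and 3 are used for the lower bound of Theorem B, and Lemmas 4 to 6 for Theorem C. We shall use two extension theorems for a subset $E$ of a Euclidean space $W$.

*Kirszbraun's theorem.* A Lipschitz map $E\to W$ extends to $W$ with the same Lipschitz constant.

*Wells' theorem* [22, 2]. Suppose that $g:E\to\mathbb R$ and $G:E\to W$ satisfy, for all $X,X'\in E$,
$$
4\Big|g(X)-g(X')-\tfrac12\langle G(X)+G(X'),X-X'\rangle\Big|\le\|X-X'\|^2-\|G(X)-G(X')\|^2. \tag{3.1}
$$
Then $g$ extends to a function on $W$ whose gradient is $1$-Lipschitz and equals $G$ on $E$.

**LEMMA 1.** *Let $z_0,z_1,\dots$ satisfy $\|z_j-\theta\|\le\rho^j\|\theta\|$. Suppose that $1\le J\le J_N$ and $\|x_j-z_j\|\le\rho^j$ for $0\le j\le J$. Then*
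$$
\|x_\nu-\theta\|\le5(1-\rho)^{-2}(1+\|\theta\|)\rho^J .
$$

PROOF. Put $a=1+\|\theta\|$. We have $\|x_j-\theta\|\le a\rho^j$ for $j\le J$. The case $j=1$ gives $(1-\rho)a\le1+\|x_1\|\le2a$, so that $2a\le\Delta\le4a/(1-\rho)$.

For $j<J$ we have $\|x_{j+1}-x_j\|\le2a\rho^j\le\Delta\rho^j$, and therefore $\nu\ge J$. Since (2.3) fails for every $j<\nu$, we get $\|x_\nu-x_J\|\le\Delta\rho^J/(1-\rho)$. Adding $\|x_J-\theta\|\le a\rho^J$ gives the claim. Q.E.D.

By *randomly shifted blocks of length $\ell$* we mean the following construction. Cut the integers into consecutive blocks of length $\ell$, with the position of the cuts uniform modulo $\ell$. Fill the blocks with i.i.d. random words that are independent of the cuts. The resulting sequence is stationary and ergodic, being a tower of constant height over a Bernoulli shift. If $\ell\ge2n$, the indices $1,\dots,n$ lie in one block with probability at least $1/2$.

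**LEMMA 2.** *Let $n\ge1$ and $0<\beta\le1/2$, and let $q$ be a prime in $[4n^{2\beta},8n^{2\beta}]$. There is a stationary ergodic sequence $\{D_i\}$ of random subsets of $\{1,\dots,q^2\}$ with the following properties.*

(i) *$D_i$ contains each element independently with probability $1/q$.*

(ii) *$\mathbf P(D_1\cap\dots\cap D_n\ne\emptyset)\ge1/4$.*

(iii) *If $z$ is an $H$-valued function with $\mathbf Ez(D_1)=0$, and $I$ consists of $m$ consecutive indices, then*
$$
\mathbf E\Big\|\frac1m\sum_{i\in I}z(D_i)\Big\|^2\le5m^{-2\beta}\,\mathbf E\|z(D_1)\|^2 .
$$

(iv) *If $\beta=1/2$, the $D_i$ are pairwise independent.*

PROOF. Use randomly shifted blocks of length $\ell=q\lceil2n/q\rceil$, so that $2n\le\ell\le10n$. For each block draw independent uniform pairs $(\alpha_k,\alpha_k')\in\mathbb F_q^2$, $1\le k\le q^2$. At position $i$ of the block put the set $\{k:\alpha_k+i\alpha_k'=0\}$. Then (i) holds, also conditionally on the cuts.

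Given the cuts, two of the sets are independent unless they lie in the same block at positions congruent modulo $q$, in which case they are equal. If $\beta=1/2$ then $\ell=q$, and (iv) follows.

A given block has some $k$ with $\alpha_k=\alpha_k'=0$ with probability $1-(1-q^{-2})^{q^2}>1/2$. This gives (ii).

Finally, each $D_i$, $i\in I$, is conditionally independent of all but at most $\lceil\min(m,\ell)/q\rceil$ of the sets indexed by $I$. The left side of (iii) is thus at most $m^{-1}\lceil\min(m,\ell)/q\rceil\,\mathbf E\|z(D_1)\|^2$. For $m\le q$ the factor is $1/m\le m^{-2\beta}$. For $m>q$ it is at most
$$
\frac2q\min\Big(1,\frac\ell m\Big)\le\frac2q\Big(\frac\ell m\Big)^{2\beta}\le5m^{-2\beta}.
$$
Q.E.D.

Let $\mathcal T=(\mathbb R^2)^{\otimes d}$. For $\kappa>0$ and $s\in\{-1,1\}^d$ define the unit vector
$$
v_\kappa(s)=\bigotimes_{k=1}^d\Big(\sqrt{\tfrac{1+e^{-\kappa}}2},\ s_k\sqrt{\tfrac{1-e^{-\kappa}}2}\Big). \tag{3.2}
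$$
If $s$ and $t$ differ in $l$ places, then $\langle v_\kappa(s),v_\kappa(t)\rangle=e^{-\kappa l}$. For $D\subset\{1,\dots,d\}$, let $s^D$ be the string obtained from $s$ by replacing the entries in $D$ by $0$.

**LEMMA 3.** *Let $R>1$, $\kappa>0$, $0<p<1$ and $\delta=p^{1/4}$. There are $R(1+\delta)$-Lipschitz maps $\Psi_{\kappa,w}:\mathcal T\to\mathcal T$, $w\in\{-1,0,1\}^d$, with the following property. Let $s\in\{-1,1\}^d$, let $D$ contain each index independently with probability $p$, and put $\Psi=\Psi_{\kappa,s^D}$. Then*

(i) *$\Psi(av_\kappa(s))=(1-\delta)\,a\,v_{R^2\kappa}(s)$ for all real $a$;*

(ii) *$\mathbf E\|\Psi(x)-\mathbf E\Psi(x)\|^2\le4R^2\delta^2\|x\|^2$;*

(iii) *$\mathbf E\Psi$ is $(1+6R\delta)$-Lipschitz.*

PROOF. For unit vectors $v,v'$ with inner product $\gamma\in[0,1]$,
$$
\|av-a'v'\|^2=\tfrac12(1+\gamma)(a-a')^2+\tfrac12(1-\gamma)(a+a')^2 .
$$
We have $1+\gamma^{R^2}\le1+\gamma$ and $1-\gamma^{R^2}\le R^2(1-\gamma)$. Hence the map $av_\kappa(t)\mapsto av_{R^2\kappa}(t)$, $a\in\mathbb R$, $t\in\{-1,1\}^d$, is $R$-Lipschitz.

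Its $R$-Lipschitz extensions to $\mathcal T$ form a convex set which is compact for pointwise convergence. This set is nonempty by Kirszbraun's theorem. The commuting continuous affine maps $\Phi\mapsto a^{-1}\Phi(a\,\cdot)$, $a>0$, preserve it. By the Markov–Kakutani theorem they have a common fixed point, that is, a positively homogeneous extension $\Phi$.

Let $P_w$ be the orthogonal projection onto the span of those $v_\kappa(t)$ for which $t$ agrees with the nonzero entries of $w$. Define
$$
\Psi_{\kappa,w}(x)=\Phi\Big(\Big(1-\frac{\delta\|x\|}{\|P_wx\|}\Big)_+P_wx\Big),
$$
with the value $0$ if $P_wx=0$. The soft threshold $(1-a/\|y\|)_+y$ is $1$-Lipschitz in $y$ and in $a\ge0$. Therefore
$$
\|\Psi_{\kappa,w}(x)-\Psi_{\kappa,w}(x')\|\le R\big(\|P_w(x-x')\|+\delta\|x-x'\|\big). \tag{3.3}
$$

Now write $v=v_\kappa(s)$, $P=P_{s^D}$ and $x^\perp=x-\langle x,v\rangle v$. Since $Pv=v$, (i) holds. Let $\Pi_k$ be the projection of $\mathbb R^2$ onto the $k$-th factor of $v$. Then $P$ is the tensor product of the identity for $k\in D$ and of $\Pi_k$ for $k\notin D$. So $\mathbf EP=\bigotimes_k(\Pi_k+p(I-\Pi_k))$, whose eigenvalues on $v^\perp$ are at most $p$. This gives
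$$
\mathbf E\|Px^\perp\|^2\le\delta^4\|x^\perp\|^2. \tag{3.4}
$$
The distance from $\Psi(x)$ to the nonrandom vector $\Phi(\langle x,v\rangle v)$ is at most $R(\delta\|x\|+\|Px^\perp\|)$, and (ii) follows.

By (3.3) and (3.4), $\mathbf E\Psi$ is $2R\delta$-Lipschitz in the directions orthogonal to $v$. It remains to show that it is $(1+4R\delta)$-Lipschitz along each line parallel to $v$.

Let $x$ move along such a line with velocity $v$. Put $y=Px$ and $m=(\|y\|-\delta\|x\|)_+$. On the set where $m=0$, the Lipschitz curve $\Psi(x)$ vanishes, so its derivative is zero almost everywhere there. Where $m>0$, homogeneity gives $\Psi(x)=m\Phi(e)$ with $e=y/\|y\|$. The angle $\phi$ between $e$ and $v$ then satisfies
$$
\sin\phi=\frac{\|Px^\perp\|}{\|y\|}\le\frac{\|Px^\perp\|}{\delta\|x\|}.
$$
Moreover $|m'|\le1+\delta$, $\|e'\|=\sin\phi/\|y\|$ and $\|\Phi(e)\|\le1+R\sin\phi$. Hence the speed of $\Psi(x)$ is at most $(1+\delta)(1+R\sin\phi)+R\sin\phi$. In both cases the speed is almost everywhere at most
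$$
1+\delta+\frac{3R\|Px^\perp\|}{\delta\|x\|}.
$$
By (3.4) the expectation of this bound is at most $1+4R\delta$. Q.E.D.

In the remaining lemmas $0<\lambda<\Lambda<1$, $K=[\lambda,\Lambda]$, and $\mathbb D$ is the open unit disc. We write $\omega$ for the harmonic measure of $\mathbb D\setminus K$ at $0$, and $h_2=\omega(\partial\mathbb D)\in(0,1)$.

**LEMMA 4.** *There is $r\in(0,1)$ such that for every $m\ge1$ one can find $t_1,\dots,t_l\in K$ for which $b(z)=\prod_{k=1}^l(t_k-z)/(1-t_kz)$ satisfies*
$$
\max_K|b|\le\frac{2r^m}{1-r^2},\qquad b(0)\ge\tfrac12r^{m(1-h_2)} .
$$

PROOF. Let $\varphi$ map $\mathbb D\setminus K$ conformally onto an annulus $r<|w|<1$, with $K$ corresponding to the inner circle and $\varphi(0)>0$. The harmonic measure of $\partial\mathbb D$ at $z$ is $1-\log|\varphi(z)|/\log r$, so $\varphi(0)=r^{1-h_2}$.

By uniqueness, $\varphi(\bar z)=\overline{\varphi(z)}$. The boundary values of $\varphi$ on the two sides of $K$ are therefore conjugate numbers of modulus $r$. Hence
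$$
f=\varphi^m+(r^2/\varphi)^m
$$
extends continuously across $K$ and is holomorphic in $\mathbb D$. It satisfies $|f|\le2r^m$ on $K$ and $f(0)\ge r^{m(1-h_2)}$. It has no zeros off $K$, because $|\varphi|>r$ there.

Let $t_1,\dots,t_l$ be its zeros, counted with multiplicity. Then $f/b$ has no zeros, and the limit values of $|f/b|$ on $\partial\mathbb D$ lie in $[1-r^2,2]$. By the maximum principle, $1-r^2\le|f/b|\le2$ in $\mathbb D$. Both bounds follow. Q.E.D.

**LEMMA 5.** *For every sufficiently small $\varepsilon>0$ there are a Euclidean space $V$, a vector $\vartheta\in V$ with $\|\vartheta\|\le1$, a symmetric operator $A$ with spectrum in $K$, and a symmetric operator $S$ with $0\le S\le I$, such that*
$$
\langle SAx,Ax\rangle+\|(AS-SA)x\|^2\le\langle Sx,x\rangle,\qquad x\in V, \tag{3.5}
$$
$$
\langle SA\vartheta,A\vartheta\rangle\le\varepsilon^2,\qquad\langle S\vartheta,\vartheta\rangle\ge\tfrac14\varepsilon^{2h_2}. \tag{3.6}
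$$

PROOF. Let $\mathcal H$ be the real Hilbert space of the functions in the Hardy space $H^2(\mathbb D)$ with real coefficients. Let $f$ be a polynomial with $f(0)=1$, and let $\chi$ equal $\varepsilon^2$ on $\partial\mathbb D$ and $1$ on $K$. Subharmonicity of $\log|f|$ and Jensen's inequality give
$$
\varepsilon^{2h_2}\le\exp\int\log(\chi|f|^2)\,d\omega\le\int\chi|f|^2\,d\omega\le\int_K|f|^2\,d\omega+\varepsilon^2\|f\|_{\mathcal H}^2 .
$$
The last step holds because $\omega$ is dominated on $\partial\mathbb D$ by normalized arc length. By density, the inequality between the two ends holds for all $f\in\mathcal H$ with $f(0)=1$.

There is a constant $C_0$ such that $|f'|\le C_0\|f\|_{\mathcal H}$ on $K$. Let $\mu$ be the image of $\omega|_K$ under a measurable map onto a finite subset of $K$ that moves points by at most $\varepsilon/C_0$. Then $\|f\|_{L^2(\omega|_K)}\le\|f\|_{L^2(\mu)}+\varepsilon\|f\|_{\mathcal H}$, and so
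$$
\varepsilon^{2h_2}\le3\big(\|f\|_{L^2(\mu)}^2+\varepsilon^2\|f\|_{\mathcal H}^2\big)\quad\text{whenever } f(0)=1. \tag{3.7}
$$

Let $V=L^2(\mu)$, let $A$ be multiplication by $z$, and let $\vartheta=1$. In $V\oplus\mathcal H$ consider the closed subspace $\mathcal N=\{(g,\varepsilon g):g\in\mathcal H,\ g(0)=0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, and let $Sx$ be the first component of $\Pi(x,0)$. Then $S$ is symmetric, $0\le S\le I$, and
$$
\langle Sx,x\rangle=\|\Pi(x,0)\|^2=\inf_{g(0)=0}\big(\|x-g\|_V^2+\varepsilon^2\|g\|_{\mathcal H}^2\big).
$$
The choice $g=z$ gives the first bound in (3.6). For the second, apply (3.7) to $f=1-g$, noting that $\|f\|_{\mathcal H}^2=1+\|g\|_{\mathcal H}^2$. We obtain $\langle S\vartheta,\vartheta\rangle\ge\varepsilon^{2h_2}/3-\varepsilon^2$, which suffices because $h_2<1$.

Let $T$ be multiplication by $z$ on $V\oplus\mathcal H$. It has norm at most $1$ and maps $\mathcal N$ into itself. Hence, for $w=\Pi(x,0)$, we have $\Pi(Ax,0)=\Pi Tw$. It follows that $(AS-SA)x$ is the first component of $(I-\Pi)Tw$. The left side of (3.5) is thus at most $\|\Pi Tw\|^2+\|(I-\Pi)Tw\|^2\le\|w\|^2$. Q.E.D.

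**LEMMA 6.** *Let $V,A,S$ be as in Lemma 5 and put $\tau=(1-\Lambda^2)/2$. Define isometries from $V$ into $W=V\oplus V$ by*
$$
\iota_\pm x=\big((I-\tau S)^{1/2}x,\ \pm(\tau S)^{1/2}x\big).
$$
*There is a $1$-Lipschitz map $G:W\to W$ with $G(\iota_\pm x)=\iota_\pm Ax$ for all $x\in V$ and both signs. It can be chosen linear. Alternatively, it can be chosen to be a gradient.*

PROOF. On $E=\iota_+V\cup\iota_-V$ prescribe $G(\iota_\pm x)=\iota_\pm Ax$ and $g(\iota_\pm x)=\frac12\langle Ax,x\rangle$. We check (3.1), which also shows that the two prescriptions agree on $\iota_+V\cap\iota_-V$.

For two points of the same subspace, the left side of (3.1) is zero and the right side is nonnegative. Now let $X=\iota_+x$ and $X'=\iota_-y$. Put $u=x-y$, $w=x+y$ and $\xi=(AS-SA)w$. Then
$$
\|X-X'\|^2\ge(1-\tau)\|u\|^2+\tau\langle Sw,w\rangle,\qquad
\|G(X)-G(X')\|^2\le\Lambda^2\|u\|^2+\tau\langle SAw,Aw\rangle .
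$$
By (3.5), the right side of (3.1) is at least $\tau(\|u\|^2+\|\xi\|^2)$. On the other hand,
$$
g(X)-g(X')=\tfrac12\langle Aw,u\rangle,\qquad
\langle G(X)+G(X'),X-X'\rangle=\langle Aw,u\rangle+\tau\langle\xi,u\rangle .
$$
The left side of (3.1) is therefore $2\tau|\langle\xi,u\rangle|$, and (3.1) holds.

Wells' theorem gives the gradient extension. Since the right side of (3.1) is nonnegative, $\iota_+x-\iota_-y\mapsto\iota_+Ax-\iota_-Ay$ is a well-defined linear map of norm at most $1$ on $\iota_+V+\iota_-V$. Extending it by zero on the orthogonal complement gives the linear extension. Q.E.D.

## 4. Assumptions

Let $\rho$ be the number used in Section 2. Theorem A rests on the following assumptions.

A1: $\|x-M(x)-\theta\|\le\rho\|x-\theta\|$ for all $x\in H$.

A2: For each $x\in H$, $n^{-1}\sum_{i=1}^nZ_i(x)\to0$ almost surely.

A3: Almost surely, the Lipschitz constants of the maps $n^{-1}\sum_{i=1}^nY_i$, $n\ge1$, are bounded.

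For Theorem B we fix $L>1$, $\sigma>0$ and $0<\beta\le1/2$.

B1: A1 holds and $\|\theta\|\le1$.

B2: Every map $x\mapsto x-Y_n(x)$ is $L$-Lipschitz.

B3: $\mathbf EZ_n(x)=0$ for all $n$ and $x$. For every $x\in H$ and every set $I$ of consecutive indices,
$$
\mathbf E\|\bar Z_I(x)\|^2\le\sigma^2|I|^{-2\beta}(1+\|x\|)^2 .
$$

For Theorem C we fix $0<\lambda<\Lambda<L$, with $\sigma$ and $\beta$ as before.

C1: $M(x)=A(x-\theta)$, where $A$ is self-adjoint with spectrum in $[\lambda,\Lambda]$, and $\|\theta\|\le1$.

C2: Every $Y_n$ is $L$-Lipschitz.

C3: B3 holds.

The *minimax error* under a set of assumptions is
$$
\mathcal R_n=\inf_{\hat\theta}\ \sup\ \mathbf E\|\hat\theta(Y_1,\dots,Y_n)-\theta\| .
$$
The supremum is over all $M$ and $\{Y_i\}$ satisfying the assumptions. The infimum is over all measurable, possibly randomized, functions of the entire maps $Y_1,\dots,Y_n$.

REMARK. Suppose that $\langle M(x),x-\theta\rangle\ge\lambda\|x-\theta\|^2$, as in Theorem B of [21], and that $\|M(x)\|\le C\|x-\theta\|$ with $C>\lambda$. After the observations are multiplied by $\lambda/C^2$, A1 holds with $\rho^2=1-\lambda^2/C^2$.

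By the ergodic theorem, A2 and A3 hold with $M=\mathbf EY_1$ for every stationary ergodic sequence in which $\|Y_1(0)\|$ and the Lipschitz constant of $Y_1$ are integrable. B3 holds with $\beta=1/2$ for pairwise independent centred errors with $\mathbf E\|Z_n(x)\|^2\le\sigma^2(1+\|x\|)^2$.

## 5. Results

Below, $c$ and $C$ denote positive constants which depend only on the parameters in the assumptions and may change from line to line.

**THEOREM A.** *Under A1 to A3, the estimates of Section 2 satisfy $\|X_n-\theta\|\to0$ almost surely.*

PROOF. Define the nonrandom points $z_0=0$ and $z_{j+1}=z_j-M(z_j)$. By A1, $\|z_j-\theta\|\le\rho^j\|\theta\|$. In each run,
$$
x_{j+1}-z_{j+1}=\big(x_j-\bar Y_{I_j}(x_j)\big)-\big(z_j-\bar Y_{I_j}(z_j)\big)-\bar Z_{I_j}(z_j). \tag{5.1}
$$
We work on the event of probability one on which A3 holds and A2 holds at every $z_j$.

Fix $j$ and write $I_j=\{k+1,\dots,k'\}$, where $N\le k<k'\le2N$. The mean over $I_j$ is a linear combination of the means over $\{1,\dots,k\}$ and $\{1,\dots,k'\}$. By (2.1) its coefficients are bounded uniformly in $N$. Hence, as $N\to\infty$, $\bar Z_{I_j}(z_j)\to0$ and the Lipschitz constant of $\bar Y_{I_j}$ stays bounded. Induction on $j$ in (5.1) shows that $x_j\to z_j$ as $N\to\infty$, for each fixed $j$.

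Consequently, for any $J\ge1$, Lemma 1 applies to all sufficiently late runs, and
$$
\limsup_{n\to\infty}\|X_n-\theta\|\le5(1-\rho)^{-2}(1+\|\theta\|)\rho^J .
$$
Let $J\to\infty$. Q.E.D.

**THEOREM B.** *Let $H$ be infinite-dimensional and put $h_1=\log(1/\rho)/\log(L/\rho)$. The minimax error under B1 to B3 satisfies*
$$
c\,n^{-\beta h_1}\le\mathcal R_n\le C\,n^{-\beta h_1},\qquad n\ge1 .
$$
*The upper bound is attained by the algorithm of Section 2, which does not use $L$, $\sigma$ or $\beta$. The lower bound remains true if $x-M(x)$ is required to be $\rho$-Lipschitz and the observations to be stationary and ergodic. For $\beta=1/2$ they may in addition be required to be pairwise independent.*

PROOF. Put $R=L/\rho$, so that $\rho=R^{-h_1}$. Since $\mathcal R_n$ is nonincreasing and $\|\theta\|\le1$, it is enough to prove the upper bound for $n\ge8$ and the lower bound for large $n$.

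*Upper bound.* With $z_j$ as in the preceding proof, put
$$
\eta=\sum_{j<J_N}L^{-j-1}\|\bar Z_{I_j}(z_j)\| .
$$
The points $z_j$ are nonrandom and have norm at most $2$. So B3 and (2.1) give $\mathbf E\eta\le CN^{-\beta}$. By B2 and (5.1),
$$
\|x_j-z_j\|\le L^j\eta=\rho^jR^j\eta,\qquad j\le J_N .
$$

If $R\eta\le1$, let $J$ be the largest integer such that $J\le J_N$ and $R^J\eta\le1$. Then Lemma 1 applies, and either $J=J_N$ or $\rho^{J+1}<\eta^{h_1}$. If $R\eta>1$, we use $\|x_\nu\|\le\Delta/(1-\rho)$ and $\|x_1\|\le2+L\eta$ to get $\|x_\nu-\theta\|\le C\eta$. In every case,
$$
\|x_\nu-\theta\|\le C\big(\eta^{h_1}+\eta+\rho^{J_N}\big).
$$
Jensen's inequality and $N>n/4$ yield $\mathbf E\|X_n-\theta\|\le Cn^{-\beta h_1}$.

*Lower bound.* The root will encode a string $s$, and observation $i$ will depend on $s$ only through $s^{D_i}$. Take $q$ and $\{D_i\}$ as in Lemma 2; such a prime exists by Bertrand's postulate. Put
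$$
d=q^2,\quad p=\frac1q,\quad\delta=p^{1/4},\quad\kappa_j=pR^{2j},\quad\rho'=\frac\rho{1+6R\delta},\quad c_0=\min\Big(1-\rho,\frac\sigma7\Big).
$$
Let $J$ be the least integer with $\kappa_J\ge1$. Then $R^{J-1}<\sqrt q$, and so
$$
\rho^J\ge\rho\,q^{-h_1/2}\ge c\,n^{-\beta h_1}. \tag{5.2}
$$

For $w\in\{-1,0,1\}^d$, let $u_w$ be the vector (3.2) with $\kappa=p$ and with $s_k$ replaced by $w_k/(1-p)$. By Lemma 2(i), $\mathbf Eu_{s^{D_i}}=v_{\kappa_0}(s)$. Since $p\le1/5$, we have $(1-p)^{-2}-1\le3p$, and hence $\|u_w\|^2\le(1+3p^2/2)^d<9$.

Identify $\mathcal T^{J+1}$ with a subspace of $H$. For $x\in H$ let $(x^0,\dots,x^J)$ be its projection onto this subspace. With the maps of Lemma 3, define
$$
F_w(x)=\big(c_0u_w,\ \rho'\Psi_{\kappa_0,w}(x^0),\ \dots,\ \rho'\Psi_{\kappa_{J-1},w}(x^{J-1})\big).
$$
For $s\in\{-1,1\}^d$ consider the model
$$
Y_i(x)=x-F_{s^{D_i}}(x),\qquad M=\mathbf EY_1 .
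$$
Its observations are stationary and ergodic, and they are pairwise independent if $\beta=1/2$.

B2 holds because $\rho'R(1+\delta)\le L$. By Lemma 3(iii), $x-M(x)$ is $\rho$-Lipschitz. By Lemma 3(i), its fixed point is
$$
\theta(s)=c_0\big(\tilde\rho^{\,j}v_{\kappa_j}(s)\big)_{j=0}^J,\qquad\tilde\rho=(1-\delta)\rho' .
$$
As $\|\theta(s)\|\le c_0/(1-\rho)\le1$, B1 holds. By Lemma 3(ii),
$$
\mathbf E\|Z_1(x)\|^2\le9c_0^2+4L^2\delta^2\|x\|^2 .
$$
Lemma 2(iii) then gives B3 as soon as $20L^2\delta^2\le\sigma^2$, which is true for large $n$.

Now choose $s$ uniformly at random, independently of $\{D_i\}$. With probability at least $1/4$, some index $k$ belongs to all of $D_1,\dots,D_n$. Condition on such a realization of $\{D_i\}$, fix such a $k$, and let $s'$ be $s$ with its $k$-th sign reversed. The strings $s$ and $s'$ are equally likely and produce the same maps $Y_1,\dots,Y_n$. However,
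$$
\|\theta(s)-\theta(s')\|\ge c_0\tilde\rho^{\,J}\sqrt{2(1-e^{-\kappa_J})}\ge c_0\tilde\rho^{\,J}.
$$
By the triangle inequality, the expected error of any estimator, averaged over $s$, is at least $c_0\tilde\rho^{\,J}/8$. Finally, $J\delta=O(q^{-1/4}\log q)\to0$, so that $(\tilde\rho/\rho)^J\to1$. Together with (5.2), this proves the lower bound. Q.E.D.

**THEOREM C.** *Let $H$ be infinite-dimensional. Let $h_2$ be the harmonic measure at $0$ of the circle $|z|=L$ in the domain $\{|z|<L\}\setminus[\lambda,\Lambda]$. The minimax error under C1 to C3 satisfies*
$$
c\,n^{-\beta h_2}\le\mathcal R_n\le C\,n^{-\beta h_2},\qquad n\ge1 .
$$
*The lower bound remains true for stationary ergodic sequences of affine observations. It also remains true for stationary ergodic sequences of observations that are gradients of real functions.*

PROOF. Dividing the observations by $L$, we may assume that $L=1$. This does not change $h_2$. Again it is enough to consider large $n$.

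*Upper bound.* Let $r$ be as in Lemma 4, let $m$ be the least integer with $r^m\le n^{-\beta}$, and take the corresponding $t_1,\dots,t_l$. Write $\bar Y$ and $\bar Z$ for the means over $\{1,\dots,n\}$.

For $t\in K$ and a $1$-Lipschitz map $Y$, the map $I-tY$ is a bijection of $H$ by the contraction principle. So we can define $T_t^Y$ by
$$
T^Y_t\big(x-tY(x)\big)=x-t^{-1}Y(x).
$$
The identity $\|u-tv\|^2-\|tu-v\|^2=(1-t^2)(\|u\|^2-\|v\|^2)$, with $u=x-x'$ and $v=Y(x)-Y(x')$, shows that $T_t^Y$ is $t^{-1}$-Lipschitz. Put
$$
x_0=z_0=0,\qquad x_k=T^{\bar Y}_{t_k}(x_{k-1}),\qquad z_k=T^M_{t_k}(z_{k-1}),\qquad\pi_k=t_1\cdots t_k,
$$
with $\pi_0=1$. The estimator is $x_l$. Unlike the algorithm of Section 2, it evaluates each observation at many points.

We have $z_k-\theta=t_k^{-1}(t_kI-A)(I-t_kA)^{-1}(z_{k-1}-\theta)$. Since $|t-z|/(1-tz)\le\Lambda$ for $t,z\in K$, the spectral theorem and Lemma 4 give
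$$
\pi_k\|z_k-\theta\|\le\Lambda^k,\qquad\pi_l\|z_l-\theta\|\le\max_K|b|\le Cn^{-\beta}. \tag{5.3}
$$

Let $w_k$ be the nonrandom solution of $w_k-t_kM(w_k)=z_{k-1}$, and put $\zeta_k=\bar Z(w_k)$. Then $T^{\bar Y}_{t_k}(z_{k-1}-t_k\zeta_k)=z_k-t_k^{-1}\zeta_k$, and therefore
$$
\pi_k\|x_k-z_k\|\le\pi_{k-1}\|x_{k-1}-z_{k-1}\|+2\pi_{k-1}\|\zeta_k\|. \tag{5.4}
$$
Also $\|w_k-\theta\|\le\|z_{k-1}-\theta\|/(1-\Lambda^2)$ and $\pi_{k-1}\le\Lambda^{k-1}$. So C3 and (5.3) give $\pi_{k-1}\mathbf E\|\zeta_k\|\le C\Lambda^{k-1}n^{-\beta}$. Summing (5.4) and using (5.3), we obtain
$$
\pi_l\,\mathbf E\|x_l-\theta\|\le Cn^{-\beta}.
$$
By Lemma 4, $\pi_l=b(0)\ge cn^{-\beta(1-h_2)}$. This proves the upper bound.

*Lower bound.* Apply Lemmas 5 and 6 with $\varepsilon=\sigma(2n)^{-\beta}$, taking $G$ linear or a gradient as desired. Let $d=\dim V$, and choose $d'>2d$ with $4d/(d'-d)\le\varepsilon^2$. Identify $W\subset\mathbb R^{d'}\subset H$. Let $P$ and $P_\pm$ be the orthogonal projections of $H$ onto $W$ and $\iota_\pm V$. Put $\theta_\pm=\iota_\pm\vartheta$ and
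$$
M_\pm(x)=\big(\iota_\pm A\iota_\pm^*+\lambda(I-P_\pm)\big)(x-\theta_\pm),
$$
$$
\hat Y(x)=G(Px)-\tfrac12(\iota_++\iota_-)A\vartheta+\lambda(x-Px).
$$
Both $M_+$ and $M_-$ satisfy C1. The single map $\hat Y$ is $1$-Lipschitz, and it is affine or a gradient according to the choice of $G$. Since $G(P_\pm x)=\iota_\pm A\iota_\pm^*x$, (3.6) gives
$$
\|\hat Y(x)-M_\pm(x)\|\le\varepsilon+2\|(P-P_\pm)x\|,\qquad\|\theta_+-\theta_-\|\ge\sqrt\tau\,\varepsilon^{h_2}. \tag{5.5}
$$

Let $\Gamma$ be the orthogonal group of $\mathbb R^{d'}$, acting as the identity on the orthogonal complement. Let $\Gamma_\pm$ be the subgroup that fixes $\iota_\pm V$ pointwise. For a map $F$ and $U\in\Gamma$ write $F^U=U\circ F\circ U^{-1}$. Then $M_\pm^O=M_\pm$ for all $O\in\Gamma_\pm$.

Fix a sign and $U\in\Gamma$, and let $M=M_\pm^U$, whose root is $U\theta_\pm$. Let $O$ be Haar distributed on $\Gamma_\pm$. Independently, let $\gamma=1$ with probability $p_0=(1-\Lambda)/2$, and $\gamma=-p_0/(1-p_0)$ otherwise. Define
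$$
Y=M+\gamma\,(\hat Y^{UO}-M).
$$
This random map has mean $M$. It is $1$-Lipschitz for both values of $\gamma$, because $(\Lambda+p_0)/(1-p_0)=1$. It is affine or a gradient whenever $\hat Y$ is. The projection $P-P_\pm$ has rank $d$ and its range is orthogonal to $\iota_\pm V$, so
$$
\mathbf E\|(P-P_\pm)O^{-1}x\|^2\le\frac d{d'-d}\|x\|^2 .
$$
Since $|\gamma|\le1$, (5.5) yields $\mathbf E\|Y(x)-M(x)\|^2\le\varepsilon^2(1+\|x\|)^2$.

Form $\{Y_i\}$ from randomly shifted blocks of length $2n$, filling each block with repetitions of one independent copy of $Y$. For a set $I$ of $m$ consecutive indices,
$$
\mathbf E\|\bar Z_I(x)\|^2\le\min\Big(1,\frac{2n}m\Big)\varepsilon^2(1+\|x\|)^2\le\sigma^2m^{-2\beta}(1+\|x\|)^2 .
$$
Thus C1 to C3 hold for each sign and each $U$.

Now choose the sign uniformly and, independently, $U$ by Haar measure on $\Gamma$. With probability at least $p_0/2$, the indices $1,\dots,n$ lie in one block and that block has $\gamma=1$. This event is independent of the sign, of $U$ and of the rotation $O$ of that block. On it,
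$$
Y_1=\dots=Y_n=\hat Y^{U'},\qquad\theta=U'\theta_\pm,\qquad\text{where }U'=UO .
$$
Whichever sign was chosen, $U'$ is Haar distributed on $\Gamma$, so it is independent of the sign. Given $U'$, the two roots $U'\theta_+$ and $U'\theta_-$ are therefore equally likely, and the data are the same. By (5.5), the average error of any estimator is at least $\frac14p_0\sqrt\tau\,\varepsilon^{h_2}\ge cn^{-\beta h_2}$. Q.E.D.

REMARK 1. Both exponents are harmonic measures, since $h_1$ is the harmonic measure at $0$ of the outer circle of the annulus $\rho<|z-1|<L$. The Schwarz–Christoffel formula gives
$$
h_2=\frac{\int_0^\lambda Q(t)^{-1/2}\,dt}{\int_{-L}^\lambda Q(t)^{-1/2}\,dt},\qquad Q(t)=(\lambda-t)(\Lambda-t)(L^2-\lambda t)(L^2-\Lambda t).
$$
For $\Lambda=L/2$ and $\lambda\le L/4$, this lies between two absolute constant multiples of $\sqrt{\lambda/L}$. So when a quadratic risk is minimized from smooth, possibly nonconvex losses satisfying C1 to C3, the condition number enters the exponent of the best rate. Under independence it affects only the constant.

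REMARK 2. The loss in Theorem B comes from $L>1$. If B2 holds with $L<1$, the mean $\bar Y$ of the first $n$ observations has a unique zero. This zero is within $\|\bar Z(\theta)\|/(1-L)$ of $\theta$, so the rate $n^{-\beta}$ is kept.

REMARK 3. In infinite dimension, Theorem A cannot do without knowledge of $\rho$. Let $\{e_k\}$ be orthonormal and put
$$
Y^{(k)}(x)=x-(1-2^{-k})\langle x,e_k\rangle e_k-2^{-k}e_k .
$$
Suppose that a sequence of nonrandomized estimators converges to $\theta$ whenever A1 to A3 hold for some $\rho<1$. A sequence of these maps which is eventually equal to $Y^{(k)}$ satisfies the assumptions with $\theta=e_k$. We can therefore choose $0=n_0<n_1<\cdots$ inductively so that, with $Y_i=Y^{(k)}$ for $n_{k-1}<i\le n_k$, the estimate at time $n_k$ is within $1/2$ of $e_k$. The whole sequence satisfies A1 to A3 with $M(x)=x$ and $\theta=0$, which is a contradiction. A similar obstruction is known for the computation of solutions of infinite linear systems [3].
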